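# THE LABEL COST OF CERTIFYING EXPOSURE-WEIGHTED RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exposure created by a policy is known as soon as an input arrives, but its loss requires a label. Existing budgets for exposure-weighted risk certification charge for both together. We ask how many of the inputs must be labeled, and answer for every exposure law. First, one law is easier to certify than another at all budgets exactly when it has at least as large a mean and is at least as equal in the Lorenz order. Second, we determine the feasible pairs of label and input budgets up to universal constants, with no change to the risk margin. A single clipped certifier attains this region without knowing the exposure law or the risk. Third, we obtain the sharp high-confidence constant and attain it by dividing a product bet between labeled and unlabeled inputs. At zero risk and with a loose exposure cap, most labels can be omitted at no first-order cost. As the risk approaches a cap $\alpha\le1/2$, unlabeled inputs save at most a factor $4(1-\alpha)^2$ in labels, and this factor is sharp.

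## 1 INTRODUCTION

A lender can compute the principal that a policy would approve for any archived application. Learning whether the loan is repaid takes years. Likewise, counting the tags issued by a classifier needs only a forward pass, while checking them needs an annotator. A practitioner who wants to certify loss per unit of exposure therefore holds two budgets, one of inputs and one of labels.

Anonymous (2027) determines the cost of certification when every input is labeled. For normalized mean exposure $\mu$, risk $r$, cap $\alpha$, and level $\delta$, the worst-case budget has order $\log(1/\delta)/[\mu\,\mathrm{kl}(r,\alpha)]$. The hardest population has exposure zero or one.

The factor $1/\mu$ can have two different causes. In one portfolio, 1% of applicants receive the maximum loan and the rest receive nothing. Here labels are needed to learn how the large loans perform. In another, everyone receives 1% of the maximum. Here the data need to show that large loans are rare, and this takes no labels. The two portfolios have the same mean exposure, and most portfolios lie between them.

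We separate these costs for an arbitrary exposure law, keeping the relationship between exposure and loss unrestricted. Our contributions are:

- **An exact comparison of exposure laws.** Mean exposure and the Lorenz curve characterize when one certification problem is uniformly easier than another (Section 4).
- **The finite-sample budget region.** We give matching necessary and sufficient conditions on labels and inputs. One certifier meets them for every exposure law and safe risk (Section 5).
- **Sharp constants.** A two-parameter family of product bets attains the optimal high-confidence budget at every labeling fraction. It shows when unlabeled inputs replace labeled ones perfectly, and bounds their value at small margins (Section 6).

## 2 Related Work

Our starting point is the three-point benchmark of Anonymous (2027), which builds on the randomization principle of Schlag (2007). That paper observes that known constant exposure removes the $1/\mu$ penalty, and gives a second-moment sufficient bound for product betting (Waudby-Smith & Ramdas, 2024). Recent finite-sample tests of a mean attain asymptotic efficiency or exact worst-case optimality (Ming et al., 2026; Zhu & Duchi, 2026; Orabona, 2027). Applied to this problem, they use labeled observations only. Every such test needs order $\log(1/\delta)/[\mu(\alpha-r)]$ labels, and our certifiers can use fewer by an arbitrarily large factor.

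The closest methods come from importance weighting. Bottou et al. (2013) clip weights, bound the clipped estimate and the missing weight separately, and suggest clipping at a high order statistic. Our finite-sample certifier follows their design; our contribution is its optimality. Quantile trimming at a rank of order $\log(1/\delta)$ also appears in Lugosi & Mendelson (2021). Wang et al. (2017) introduce the Switch estimator, and Ma et al. (2022) prove that it is minimax rate-optimal for squared error in bandits with a known weight law. We allow that law to be learned from finitely many inputs, localize to risk $r$, and track the confidence level. We also keep the margin fixed, which matters because a constant change in margin can change the label budget without bound.

Semi-supervised and prediction-powered inference use unlabeled data to reduce variance (Zhang et al., 2019; Angelopoulos et al., 2023), including for risk control and e-values (Einbinder et al., 2024; Csillag et al., 2025). Liu et al. (2026) give two-sample-size bounds for selective risk under covariate shift, with lower bounds built from piecewise-constant weights. Our bounds match for each exposure law separately.

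General convex duality links optimal tests and growth to closest pairs of distributions (Goldenshluger et al., 2015; Grünwald et al., 2024). We use this principle in Section 6 and reduce the resulting infinite-dimensional problem to two parameters.

## 3 Labeled and Unlabeled Inputs

We first specify what the certifier observes and where it must be valid. A frozen policy induces a population law for exposure and unit loss, $(e,L)\in[0,1]^2$, with $\mathbb Ee>0$. Its risk is $\mathbb E[eL]/\mathbb Ee$. The population is *unsafe* if this ratio is at least $\alpha\in(0,1)$. Equivalently, $\mathbb EZ\le0$ for $Z=e(\alpha-L)$.

A certifier receives $N$ i.i.d. inputs. It sees every exposure and the first $n$ losses, and may randomize. It is *valid* if it certifies each unsafe population with probability at most $\delta$.

Let $\mathcal P_{F,r}$ contain all populations with exposure law $F$ and risk $r<\alpha$. Define
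$$\mathcal V_{n,N}(F,r)=\sup_{\phi\text{ valid}}\ \inf_{P\in\mathcal P_{F,r}}\mathbb E_P\phi .$$
The optimizing certifier may be tailored to $F$ and $r$. We write $N=\infty$ when $F$ is known, so that validity is required only for populations with exposure law $F$. Throughout,
$$\mu=\mathbb E_Fe,\qquad \Delta=\alpha-r,\qquad d=\mu\Delta,\qquad \ell=\log(1/\delta).$$

Represent exposure as $e=f(U)$, with $U$ uniform on $(0,1)$ and $f$ nonincreasing. The upper Lorenz curve $\Lambda_F(t)=\mu^{-1}\int_0^tf$ is the share of exposure held by the largest fraction $t$ of inputs.

## 4 An Exact Comparison of Exposure Laws

Before computing budgets, we identify the features of $F$ that order them.

**Theorem 1 (Lorenz comparison).** *For exposure laws $F$ and $G$, the following are equivalent.*

*(a) $\mathcal V_{n,N}(F,r)\ge\mathcal V_{n,N}(G,r)$ for all $1\le n\le N\le\infty$ with $n$ finite, all $0\le r<\alpha<1$, and all $\delta\in(0,1)$.*

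*(b) $\mu_F\ge\mu_G$ and $\Lambda_F\le\Lambda_G$.*

*If (a) is restricted to $N=\infty$ and any one value of $n$, it is equivalent to $\Lambda_F\le\Lambda_G$ alone.*

A martingale kernel turns observations from the more equal law into observations from the less equal one, and preserves the risk of every population. Two exact zero-risk calculations give the converse (Appendix A).

Among laws with mean $\mu$, the law on $\{0,1\}$ has the largest $\Lambda$. The three-point reduction is thus the extreme case of this comparison. Once $F$ is known, the scale of exposure is irrelevant and only its inequality matters.

## 5 The Finite-Sample Budget Region

The comparison orders problems but does not give their cost. In this section $\alpha\le1/2$ and $\delta\le1/16$. Call $(n,N)$ *feasible* if some valid certifier has power at least $1-\delta$ throughout $\mathcal P_{F,r}$.

### 5.1 A clipped certifier and a matching lower bound

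Choose $c\in[0,1]$ and count all exposure above $c$ as lost. With
$$X=(e\wedge c)L,\qquad Y=(e-c)_+-\alpha e,$$
we have $X+Y\ge-Z$, and only $X$ requires a label. For $m\ge2$ observations in an interval of length $R$, with sample mean $\bar x$ and unbiased sample variance $\widehat V$, put
$$\mathrm{UCB}=\bar x+2\sqrt{\widehat V\ell/m}+7R\ell/m.$$
The *clipped certifier* computes $\mathrm{UCB}(X)$ from the labeled inputs with $R=c$, and $\mathrm{UCB}(Y)$ from all inputs with $R=1$. It certifies when their sum is negative. For $N=\infty$, it uses $\mathbb EY$ in place of the second bound.

Its *adaptive version* sets aside $h=\lfloor n/2\rfloor$ labeled inputs and takes $c$ to be their $k$th largest exposure, where $k=\lceil3000\ell\rceil$. It applies the clipped certifier to the remaining data, and declines if $h<k$.

The relevant population quantities are the remaining margin and two second moments:
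$$D_c=d-\mathbb E(e-c)_+,\qquad v_c=\sup_{P\in\mathcal P_{F,r}}\mathbb E[(e\wedge c)^2L],\qquad u_c=\operatorname{Var}Y.$$
When $D_c>0$, define
$$a(c)=\frac{v_c}{D_c^2}+\frac c{D_c},\qquad b(c)=\frac{u_c}{D_c^2}+\frac1{D_c}.\tag{1}$$

**Theorem 2 (Budget region).** *The clipped certifier and its adaptive version are valid. For every $F$ and $r<\alpha$:*

*(i) If $(n,N)$ is feasible, then some $c$ with $D_c>0$ satisfies*
$$n\ge\ell\,a(c)/64,\qquad N\ge\ell\,b(c)/176.$$

*(ii) If $D_c>0$, $n\ge128\,\ell\,a(c)$, and $N\ge128\,\ell\,b(c)$, the clipped certifier has power at least $1-\delta$ on $\mathcal P_{F,r}$.*

*(iii) There is a universal constant $C$ such that, whenever $(n_0,N_0)$ is feasible, the adaptive certifier has power at least $1-\delta$ on $\mathcal P_{F,r}$ at every budget with $n\ge Cn_0$ and $N\ge CN_0$.*

Up to constants, the feasible region is the union of the quadrants with corners $\ell(a(c),b(c))$. A procedure that knows neither $F$ nor $r$ competes with every valid procedure tailored to them.

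The lower bound first hides errors in the exposures that are too rare to be labeled. This consumes all of the clipping bias, with coefficient one. Three further perturbations show that the remaining margin must cover each confidence term. Appendix B gives the proof.

### 5.2 What unlabeled inputs pay for

Let $n_{\rm full}$ be the smallest feasible budget with $N=n$, and $n_\infty$ the smallest with $N=\infty$.

**Corollary 3 (One term can be paid without labels).** *With universal constants,*
$$n_\infty\asymp\ell\inf_{c:D_c>0}a(c),\qquad n_{\rm full}\asymp n_\infty+\frac\ell d\asymp\ell\Big(\frac{v_1}{d^2}+\frac1d\Big).$$
*Every feasible budget has $N\gtrsim\ell/d$. If $D_c\ge d/2$, then $O(\ell a(c))$ labels among $O(\ell a(c)+\ell/d)$ inputs suffice.*

The table lists the orders of these budgets, divided by $\ell$. In each row, the stated labels and inputs suffice together. The input column is also the best fully labeled budget.

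| Exposure law | Labels | Inputs | Three-point benchmark |
|---|---|---|---|
| Bernoulli$(\mu)$ | $\alpha/(\mu\Delta^2)$ | $\alpha/(\mu\Delta^2)$ | $\alpha/(\mu\Delta^2)$ |
| Constant $\mu$ | $\alpha/\Delta^2$ | $\alpha/\Delta^2+1/(\mu\Delta)$ | $\alpha/(\mu\Delta^2)$ |
| Capped Pareto, $r=0$ | $\alpha^{-\theta/(\theta-1)}$ | $B/\alpha$ | $B/\alpha$ |

In the last row, $e=(T\wedge B)/B$ with $\Pr(T>w)=w^{-\theta}$ for $w\ge1$. We take $\theta>1$ and $B\ge\alpha^{-1/(\theta-1)}$, and constants depend on $\theta$. The label cost does not grow with the cap $B$.

The two budgets cannot always be minimized together.

**Example 4 (A delayed saving).** Let $\alpha=1/4$, $r=0$, and $0<\pi\le\eta\le1/10$. Exposure is one with probability $\pi$, and $\pi(3+4\eta)/(1+3\pi)$ otherwise. The fully labeled budget has order $\ell/\pi$. The label cost remains of this order until $N$ reaches order $\ell/(\pi\eta^2)$, and then falls to $O(\ell/\eta)$. Both the delay $\eta^{-2}$ and the saving $\eta/\pi$ can be arbitrarily large.

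## 6 Sharp Constants at High Confidence

Theorem 2 leaves a constant factor undetermined. We now resolve the leading constant when the target power $1-\beta\in(0,1)$ is fixed and $\delta\to0$. Fix a rational labeling fraction $\rho\in(0,1]$, and consider budgets with $n=\rho N$ an integer.

### 6.1 Dividing a bet between the two samples

Direct betting uses the factors $w_j(e)=1+\lambda e(\alpha-j)$ for losses $j\in\{0,1\}$. We give a labeled input the payoff $y(e,L)=(1-L)y_0(e)+Ly_1(e)$ and an unlabeled input the payoff $z(e)$. These payoffs are positive and satisfy
$$\rho y_j+(1-\rho)z=w_j,\qquad j=0,1.\tag{2}$$
Let $M$ be the product of all $N$ payoffs. Under an unsafe population, the arithmetic–geometric mean inequality gives
$$\mathbb EM=(\mathbb Ey)^n(\mathbb Ez)^{N-n}\le(1+\lambda\mathbb EZ)^N\le1.\tag{3}$$
A labeled input now carries stake $\lambda/\rho$, which can exceed the usual limit $1/(1-\alpha)$.

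For $0<\lambda<1/(1-\alpha)$ and $\kappa>0$, choose
$$y_0(e)=\operatorname{median}\Big\{w_0(e),\ \frac{\lambda e}{\rho(1-\exp(-\kappa e))},\ w_1(e)+\frac{\lambda e}\rho\Big\},\tag{4}$$
with $y_0(0)=1$. Equation 2 determines $y_1=y_0-\lambda e/\rho$ and $z$; take $z=1$ if $\rho=1$. These payoffs do not involve $F$ or $r$. Define
$$\psi_{\lambda,\kappa}(e)=\rho\min\{\log y_0,\ \log y_1+\kappa e\}+(1-\rho)\log z,$$
$$I(F,r,\rho)=\sup_{\lambda,\kappa}\big\{\mathbb E_F\psi_{\lambda,\kappa}-\rho\kappa r\mu\big\}.\tag{5}$$
The *mixture certifier* averages $M$ over all rational pairs $(\lambda,\kappa)$ with fixed positive weights, and certifies if the average reaches $1/\delta$. It is valid by equation 3 and Markov's inequality.

**Theorem 5 (Sharp budget).** *For every $F$ and $0\le r<\alpha<1$,*
$$I(F,r,\rho)=\min_{P\in\mathcal P_{F,r},\ Q\text{ unsafe}}\big\{\rho\,\mathrm{KL}(P\Vert Q)+(1-\rho)\,\mathrm{KL}(F\Vert Q_e)\big\}\in(0,\infty),\tag{6}$$
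*where $Q_e$ is the exposure law of $Q$. As $\delta\to0$, the smallest $N$ with $\mathcal V_{\rho N,N}(F,r)\ge1-\beta$ is*
$$(1+o(1))\frac{\log(1/\delta)}{I(F,r,\rho)}.$$
*The same mixture certifier attains this budget for every $F$ and $r$.*

The multiplier $\lambda$ enforces the risk cap, and $\kappa$ enforces the safe population's error budget. Given these two numbers, the optimization separates over exposure values and has solution (4). Appendix C gives the details.

### 6.2 The value of an unlabeled input

At zero risk, an unlabeled input can be worth as much as a labeled one.

**Corollary 6 (Perfect substitution).** *Suppose $e\le\bar e$ under $F$. If $\rho\ge\bar e/(1-\alpha+\alpha\bar e)$, then*
$$I(F,0,\rho)=I(F,0,1)=\mathbb E\log\Big(1+\frac{\alpha e}{1-\alpha}\Big).$$

The certifier is not told $\bar e$. Suppose an error-free classifier may issue 100 tags but in fact never issues more than five. At $\alpha=.1$, labeling 5.6% of the inputs gives the same leading input budget as labeling all of them.

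Near the risk cap, the possible gain is much smaller. Define
$$s_\rho=\sup_p\ \mathbb E\big[e^2\{p(1-p)+\rho(\alpha-p)^2\}\big],$$
where $p=p(e)\in[0,1]$ ranges over error profiles with $\mathbb E[ep]=\alpha\mu$. For a fixed profile, this is the usual semi-supervised variance (Zhang et al., 2019).

**Corollary 7 (Sharp limit on label savings).** *Fix $F$, $\rho$, and $\alpha\le1/2$. As $r\uparrow\alpha$, the number of labels per unit of $\ell$ satisfies*
$$\rho/I(F,r,\rho)\sim2s_\rho/d^2.$$
*Moreover, $1\le s_1/s_\rho\le4(1-\alpha)^2$, and the upper bound is the supremum over $F$ and $\rho$.*

Thus the limiting saving is at most 3.24 at $\alpha=.1$, and disappears at $\alpha=1/2$.

## 7 Discussion and Conclusion

Exposure-weighted certification has two costs. Ruling out unseen large exposures takes order $\ell/[\mu(\alpha-r)]$ inputs, which need not be labeled. Measuring loss on the exposures that do occur takes a number of labels governed by the Lorenz curve. Both $a(c)$ and $b(c)$ depend only on the exposure law, the cap, and a design risk, so they can be estimated before any annotation.

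The results concern one frozen policy, with labeled inputs drawn independently of their exposure. Choosing which inputs to label is a different design problem. Theorem 2 uses equal error probabilities, and its large constants make it a statement about orders rather than a tuning recommendation. Theorem 5 is asymptotic for fixed $F$ and $r$. We do not compute the exact finite-sample power for a general exposure law.

## A THE LORENZ COMPARISON

We first transfer certifiers between exposure laws, then recover the mean and the Lorenz curve from optimal power.

*Proof of Theorem 1.* The inequality $\Lambda_F\le\Lambda_G$ is equivalent to $e_F/\mu_F$ preceding $e_G/\mu_G$ in convex order. By Strassen (1965), variables in convex order admit a martingale coupling. Hence there is a kernel $e\mapsto e'$ that sends $F$ to $G$ and satisfies $\mathbb E[e'\mid e]=\gamma e$ for $F$-almost every $e$, where $\gamma=\mu_G/\mu_F$. If $\gamma\le1$, set $e'=\gamma e$ on the exceptional set, so that the identity holds on all of $[0,1]$.

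Apply this kernel independently to every exposure, leaving losses unchanged. Both $\mathbb E[eL]$ and $\mathbb Ee$ are multiplied by $\gamma$. Every population therefore keeps its risk, and $\mathcal P_{F,r}$ maps into $\mathcal P_{G,r}$. Composing a certifier with the kernel proves (a). When $N=\infty$, only populations with exposure law $F$ occur, so $\gamma\le1$ is unnecessary.

For the converse, take $n=N=1$, $r=0$, and $\delta\le1-\alpha$. For $e>0$, the population on $\{(e,0),(1,1)\}$ with risk $\alpha$ gives its first point mass $(1-\alpha)/(1-\alpha+\alpha e)$. Validity forces
$$\phi(e,0)\le\delta\{1+\alpha e/(1-\alpha)\}.$$
For $e=0$, the same bound follows by letting the mass at $(1,1)$ vanish. The valid rule $\phi=\delta\{1+Z/(1-\alpha)\}$ attains it. Thus $\mathcal V_{1,1}(F,0)=\delta\{1+\alpha\mu_F/(1-\alpha)\}$, and (a) gives $\mu_F\ge\mu_G$.

Next let $\tau_F=\min\{t:\Lambda_F(t)\ge\alpha\}\in(0,1)$. We claim that
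$$\mathcal V_{n,\infty}(F,0)=1\iff(1-\tau_F)^n\le\delta.$$
Under an unsafe population with exposure law $F$, the event $\{eL>0\}$ carries at least a share $\alpha$ of exposure. Its probability is therefore at least $\tau_F$. If the right side holds, certifying when every $e_iL_i$ vanishes is valid and has power one.

Conversely, let $P$ have $L=0$, and let the unsafe $Q$ have $L=\mathbf 1\{U<\tau_F\}$. Their sample laws share a component of mass $(1-\tau_F)^n$. Hence $\mathbb E_P(1-\phi)\ge(1-\tau_F)^n-\delta$, which proves the claim.

Taking $\delta=(1-\tau_G)^n$ now gives $\tau_F\ge\tau_G$ for every $\alpha$. This is equivalent to $\Lambda_F\le\Lambda_G$. □

## B THE BUDGET REGION

### B.1 Necessary budgets

The following lemma applies to a whole range of clipping levels. That uniformity is what permits adaptation.

**Lemma 8.** *Suppose $(n,N)$ is feasible, $0<t\le\ell/(16n)$, and $c=f(t)$. Then $t\le1/8$, $D_c>0$, and $a(c)\le4/t$. If $0<x\le\min\{t,\ell/(16N)\}$, then also $b(c)\le11/x$.*

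*Proof.* The affinity of two laws is $\int\sqrt{dP\,dQ}$. It multiplies over independent observations and cannot decrease when $U$ is hidden. Splitting the integral with weights $\phi$ and $1-\phi$ and applying Cauchy–Schwarz shows that feasibility requires
$$\text{sample affinity}\le2\sqrt\delta\le\exp(-\ell/4)\tag{7}$$
for each $P\in\mathcal P_{F,r}$ and each unsafe $Q$.

Bernoulli losses with constant probabilities $r$ and $\alpha$ have affinity at least $\sqrt{1-\alpha}\ge2^{-1/2}$. Equation 7 gives $n\ge\ell/2$, so $t\le1/8$.

Call $Q$ *close* to $P$ if their affinities are at least $1-2t$ for a labeled input and $1-x$ for an unlabeled input. Their sample affinity is then at least
$$\exp(-8nt/3-8Nx/7)>\exp(-\ell/4).$$
Thus a population close to a member of $\mathcal P_{F,r}$ has $\mathbb EZ>0$. Steps 1 and 2 preserve $F$, so they also apply when $N=\infty$. Below, a profile $p$ means $L\mid U\sim\mathrm{Bernoulli}(p(U))$. We use $\sqrt{1+s}\ge1+s/2-s^2/2$ for $s\ge-1$.

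**Step 1: hidden errors.** Put $\Gamma=d-\int_0^tf$. If $\Gamma\le0$, choose $t'\le t$ with $\int_0^{t'}f=d$. The profile equal to zero on $(0,t')$ and $r\mu/(\mu-d)$ elsewhere has risk $r$. Changing it to one on $(0,t')$ gives a close population of risk $\alpha$, a contradiction. Hence $\Gamma>0$. Since $\mathbb E(e-c)_+=\int_0^tf-ct$,
$$D_c=\Gamma+ct>0.\tag{8}$$

We have $\int_t^1f>\mu-d\ge2r\mu$. Choose $t_2\ge t$ with $\int_t^{t_2}f=2r\mu$, and set
$$p=\tfrac12\mathbf 1_{(t,t_2)},\qquad q=p+\mathbf 1_{(0,t)},\qquad W=\int f^2p.$$
The population $P$ with profile $p$ has risk $r$. The population $Q_0$ with profile $q$ has $\mathbb EZ=\Gamma$. Each remaining step perturbs $Q_0$ while staying close to $P$.

**Step 2: additional losses.** Suppose $W>c^2t$ and put $\varepsilon=\sqrt{t/W}$. Then $\varepsilon f<1$ on $(t,1)$, so $q+\varepsilon fp$ is a profile. Its labeled affinity with $P$ is at least
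$$1-t-\tfrac12\int_t^{t_2}\varepsilon^2f^2=1-2t.$$
It has $\mathbb EZ=\Gamma-\sqrt{tW}$, which must be positive. If instead $W\le c^2t$, then $\sqrt{tW}\le ct$. In both cases,
$$\sqrt{tW}\le D_c.\tag{9}$$

For any member of $\mathcal P_{F,r}$, the function $\tilde p(u)=\mathbb E[L\mid U=u]$ satisfies $\int_t^1f\tilde p\le\int_t^{t_2}f$. Because $f$ is nonincreasing and $0\le\tilde p\le1$, it follows that $\int_t^1f^2\tilde p\le\int_t^{t_2}f^2=2W$. Thus $v_c\le c^2t+2W$. Equations 8 and 9 give $tv_c\le3D_c^2$ and $ct\le D_c$. Therefore $a(c)\le4/t$.

**Step 3: unseen exposure.** Mix $Q_0$ with a point mass at $(1,1)$ of weight $x$. The labeled and unlabeled affinities with $P$ are at least $(1-t)\sqrt{1-x}$ and $\sqrt{1-x}$, so the mixture is close. It has $\mathbb EZ\le\Gamma-x/2$. Hence
$$x<2\Gamma.\tag{10}$$

**Step 4: a changed exposure law.** Let $\zeta=f(q-\alpha)\in[-\alpha,1-\alpha]$, with mean $-\Gamma$ and variance $\sigma^2$. Suppose $\sigma^2>x$. Keep the profile $q$, and give $U$ the density
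$$g=1+(\sqrt x/\sigma)(\zeta+\Gamma)\in(0,2).$$
The unlabeled affinity is at least $\int\sqrt g\ge1-x/2$. The labeled affinity is at least $\int_t^1\sqrt g\ge1-x/2-\sqrt2\,t\ge1-2t$. This close population has $\mathbb EZ=\Gamma-\sigma\sqrt x$, so $\sigma\sqrt x<\Gamma$. If $\sigma^2\le x$, equation 10 gives $\sigma\sqrt x<2\Gamma$.

Finally, $Y=\zeta-(f\wedge c)q$, and the subtracted term has second moment at most $c^2t+W$. Using $x\le t$,
$$\sqrt{xu_c}\le2\Gamma+ct+\sqrt{tW}\le3D_c.$$
Together with equation 10, this gives $b(c)\le9/x+2/x$. □

### B.2 Sufficient budgets and adaptation

We use Theorems 4 and 10 of Maurer & Pontil (2009). For $m\ge2$ i.i.d. variables in $[0,1]$ with mean $\nu$ and variance $\sigma^2$, each of the following holds with probability at least $1-\eta$:
$$\nu\le\bar x+\sqrt{\frac{2\widehat V\log(2/\eta)}m}+\frac{7\log(2/\eta)}{3(m-1)},\qquad \sqrt{\widehat V}\le\sigma+\sqrt{\frac{2\log(1/\eta)}{m-1}}.$$
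Since $\log(4/\delta)\le3\ell/2$, the first gives $\Pr(\mathrm{UCB}<\nu)\le\delta/2$. Apply the second and Bernstein's inequality, each at level $\delta^2$. For range length $R$, with probability at least $1-2\delta^2$,
$$\mathrm{UCB}\le\nu+4\sigma\sqrt{\ell/m}+14R\ell/m.\tag{11}$$
Here $4/3+2\sqrt8+7<14$ accounts for the last coefficient.

*Proof of Theorem 2.* An unsafe population has $\mathbb EX+\mathbb EY\ge0$. Certification then requires one of the two upper bounds to fail, which has probability at most $\delta$. For the adaptive version, condition on the inputs that were set aside.

Part (i) is Lemma 8 with $t=\ell/(16n)$ and $x=\ell/(16N)$.

For (ii), note that $D_c\le\Delta\,\mathbb E(e\wedge c)\le c/2$, so $a(c)\ge2$ and $n\ge2$. On $\mathcal P_{F,r}$ we have $\mathbb EX+\mathbb EY\le-D_c$ and $\operatorname{Var}X\le v_c$. By equation 11, with probability at least $1-4\delta^2$, each upper bound exceeds its mean by at most
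$$(4/\sqrt{128}+14/128)D_c<D_c/2.$$
Their sum is then negative.

For (iii), the selected level is $c=f(t)$, where $t$ is the $k$th smallest of $h$ uniforms. For a sufficiently large universal $C$, the condition $n\ge Cn_0$ gives $2k/h\le\ell/(16n_0)$. Binomial Chernoff bounds give
$$k/(2h)\le t\le2k/h$$
except with probability $2\exp(-k/6)$. On this event, apply Lemma 8 at $(n_0,N_0)$ with $x=\min\{t,\ell/(16N_0)\}$. Since $k\ge3000\ell$,
$$128\,\ell a(c)\le h,\qquad128\,\ell b(c)\le\max\{h,\ 22528N_0\}.$$
For large enough $C$, the remaining budgets $n-h$ and $N-h$ meet these requirements. The proof of (ii) bounds the total failure probability by $4\delta^2+2\exp(-k/6)\le\delta$. □

### B.3 Consequences and examples

*Proof of Corollary 3.* The formula for $n_\infty$ follows from Theorem 2(i) and (ii). The input lower bound follows from $b(c)\ge1/d$.

The population with $L\equiv r$ shows that $\alpha\mathbb E(e\wedge c)^2\le v_c+cd$. Since $Y=(1-\alpha)(e-c)_+-\alpha(e\wedge c)$ and $2\alpha\le1$,
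$$u_c\le2\mathbb E(e-c)_++v_c+cd.$$
If $D_c\ge d/2$, this is at most $v_c+4D_c$, so $b(c)\le a(c)+10/d$. Theorem 2(ii) gives the last assertion. Taking $c=1$ gives $n_{\rm full}\lesssim\ell a(1)$.

For any $c$ with $D_c>0$, the inequality $e^2-(e\wedge c)^2\le2(e-c)_+$ gives $v_1\le v_c+2d$. Hence $a(1)\le a(c)+3/d$, and $\ell a(1)\lesssim n_\infty+\ell/d\lesssim n_{\rm full}$. □

*The table.* The condition $D_c>0$ forces $c\ge1/2$ for Bernoulli exposure, and $c\ge\mu/2$ for every law. Substitution in (1) shows that $c=1$ and $c=\mu$ minimize $a$ up to constants in the first two rows.

In the Pareto row, $v_c=0$ and $d\asymp\alpha/B$. For $1\le w\le B$,
$$\mathbb E(e-w/B)_+=\frac{w^{1-\theta}-B^{1-\theta}}{(\theta-1)B}.$$
Thus $D_c>0$ requires $Bc\gtrsim\alpha^{-1/(\theta-1)}$, and a value of this order gives $D_c\ge d/2$. Corollary 3 completes all three rows.

*Example 4.* Let $e_0$ be the smaller exposure. Then $v_c=0$, $D_{e_0}=\pi\eta$, and $D_c\le\pi(\eta+c)$ for all $c$. If $c\ge\eta$, then $a(c)\ge1/(2\pi)$. If $c<\eta$, the two values of $Y$ differ by at least $.4$. In that case $u_c\ge\pi/8$ and $b(c)\ge1/(32\pi\eta^2)$. Finally, $a(e_0)\le4/\eta$ and $b(e_0)\le2/(\pi\eta^2)$. Theorem 2 gives the claims.

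## C THE SHARP BUDGET

### C.1 The information formula

We use two standard facts. First, on a compact metric space,
$$\mathrm{KL}(P\Vert Q)=\sup_y\{\mathbb E_P\log y-\mathbb E_Qy+1\}.\tag{12}$$
The supremum may run over positive continuous functions or over measurable functions with bounded logarithm. Second, $\min\sup=\sup\min$ for a function that is continuous and affine in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set (Fan, 1953).

We begin by showing that (4) maximizes
$$\rho\min\{\log y_0,\log y_1+\kappa e\}+(1-\rho)\log z\tag{13}$$
subject to (2). For $\rho=1$ there is no choice, and for $e=0$ the claim is Jensen's inequality. Otherwise, both branches are concave in $y_0$. The first peaks at $y_0=w_0$, and the second at $y_0=w_1+\lambda e/\rho\ge w_0$. The second is the smaller exactly when $y_0$ is below the middle entry of (4). The maximizer is therefore the stated median.

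These payoffs have bounded logarithms. Indeed, $y_0\ge1$, $w_1\le z\le w_0$, and
$$y_1\ge\min\{1-\lambda(1-\alpha),\ \lambda/[\rho(\exp\kappa-1)]\}>0.$$

*Proof of equation 6.* Write $J(P,Q)$ for its objective. Concavity gives
$$\log y(e,L)\ge\min\{\log y_0,\log y_1+\kappa e\}-\kappa eL.$$
By (2) and (12), every $P\in\mathcal P_{F,r}$ and unsafe $Q$ satisfy
$$J(P,Q)\ge\rho\,\mathbb E_P\log y+(1-\rho)\mathbb E_F\log z\ge\mathbb E_F\psi_{\lambda,\kappa}-\rho\kappa r\mu.\tag{14}$$
Thus $J(P,Q)\ge I$.

For the reverse inequality, restrict to laws on $\Omega=[0,1]\times\{0,1\}$ with $P\in\mathcal P_{F,r}$ and $\mathbb E_QZ\le0$. These pairs form a weakly compact convex set. Let $J_*$ be the minimum of $J$ on it. Since $Z$ has range length one, Pinsker's inequality gives $J_*\ge2\rho d^2>0$. By (12) and the minimax theorem,
$$J_*=\sup_{y,z}\Big\{\min_P\big[\rho\,\mathbb E_P\log y+(1-\rho)\mathbb E_F\log z\big]+1-A_0\Big\},\tag{15}$$
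where $y(e,L)$ and $z(e)$ are positive and continuous, and $A_0=\max_Q\mathbb E_Q[\rho y+(1-\rho)z]$.

Fix such functions and $A>A_0$. Applying the minimax theorem to the constraint $\mathbb E_QZ\le0$ yields $\lambda\ge0$ with
$$\rho y+(1-\rho)z\le A(1+\lambda Z)\quad\text{on }\Omega.$$
Evaluation at $(1,1)$ gives $\lambda<1/(1-\alpha)$. Divide $y$ and $z$ by $A$, then increase $y$ until (2) holds. The expression in braces in (15) is at most $\log A+1-A_0$ plus the worst-case expected log payoff of the new functions.

If $\lambda=0$, that payoff is nonpositive by Jensen's inequality. If $\lambda>0$, apply the minimax theorem to the constraint $\mathbb E[eL]=r\mu$. The payoff equals the supremum, over real $\kappa$, of the expectation of (13) minus $\rho\kappa r\mu$. Because $y_1\le y_0$, this expression is increasing for $\kappa\le0$. We may therefore take $\kappa>0$, and pointwise optimality of (4) bounds it by $I$.

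Let $A\downarrow A_0$ and use $\log A_0+1-A_0\le0$. We obtain $0<J_*\le\max\{I,0\}$, so $J_*\le I$. Jensen's inequality also gives
$$\psi_{\lambda,\kappa}\le\log w_0\le-\log(1-\alpha),\tag{16}$$
so $I$ is finite. The minimizing pair consequently has $P\ll Q$. Hence $Q$ has positive mean exposure and is unsafe. □

### C.2 The limiting budget

*Completion of the proof of Theorem 5.* Fix $\varepsilon\in(0,1/2)$. By continuity, some rational pair $(\lambda,\kappa)$ has value $I'>I/(1+\varepsilon)$ in (5). By (14), its log wealth is a sum of $N$ independent bounded terms with mean at least $NI'$, uniformly over $\mathcal P_{F,r}$. Its mixture weight costs only an additive constant. Chebyshev's inequality shows that power tends uniformly to one when $N\ge(1+\varepsilon)\ell/I$.

Conversely, take the minimizing pair in (6), and let $\mathcal L_N$ be its sample log likelihood ratio. Every valid certifier satisfies
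$$\mathbb E_P\phi\le\Pr_P\{\mathcal L_N>(1-\varepsilon)\ell\}+\delta^\varepsilon.$$
The strong law, applied to the two samples, gives $\mathcal L_N/N\to I$ almost surely under $P$. The right side therefore tends to zero uniformly over $N\le(1-2\varepsilon)\ell/I$. Letting $\varepsilon\downarrow0$ finishes the proof. □

### C.3 Zero risk and small margins

*Proof of Corollary 6.* Equation 16 gives the upper bound. Fix $\lambda<1/(1-\alpha)$. The assumption on $\rho$ implies $\lambda e/\rho<w_0(e)$ for $F$-almost every $e$. For each such $e$ and all sufficiently large $\kappa$, equation 4 gives $y_0=w_0$ and $\psi_{\lambda,\kappa}(e)=\log w_0(e)$. As the maximum of (13), $\psi_{\lambda,\kappa}$ is nondecreasing in $\kappa$. Apply monotone convergence, then let $\lambda\uparrow1/(1-\alpha)$. □

*Proof of Corollary 7.* By Appendix C.1, it suffices to consider binary losses. Let $P$ have profile $p(e)$ and risk $r$, and put
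$$\bar Z=e(\alpha-p),\qquad H=\bar Z+(Z-\bar Z)/\rho,\qquad\Sigma_p=\mathbb E\bar Z^2+\mathbb E[e^2p(1-p)]/\rho.$$
Then $\mathbb EH=d$ and $\mathbb E[ZH]=\Sigma_p\ge\alpha^2\mathbb Ee^2>0$. All remainders below are uniform in $p$.

The payoffs $y=1+\lambda H$ and $z=1+\lambda\bar Z$ satisfy (2), and are positive for small $\lambda$. Their expected log payoff is $\lambda d-\lambda^2\Sigma_p/2+O(\lambda^3)$. Taking $\lambda=d/\Sigma_p$ in the first inequality of (14) gives
$$\inf_QJ(P,Q)\ge d^2/(2\Sigma_p)+O(d^3).$$
For the reverse bound, set $dQ/dP=1-\lambda(H-d)$ with $\lambda=d/(\Sigma_p-d^2)$. Then $\mathbb E_QZ=0$ and $dQ_e/dF=1-\lambda(\bar Z-d)$. Expanding both divergences gives the same value.

A profile of risk $r$ can be changed to one of risk $\alpha$, and conversely, by $O(\Delta)$ in supremum norm. Hence $\sup_p\rho\Sigma_p\to s_\rho$, which proves the asymptotic formula.

Clearly $s_\rho\le s_1$. Given a profile $p$ of risk $\alpha$, define
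$$p'=\frac p2+(1-p)\frac{\alpha}{2(1-\alpha)},$$
which also has risk $\alpha$. Concavity and $2-3\alpha\ge\alpha$ give
$$p'(1-p')\ge\frac p4+(1-p)\frac{\alpha(2-3\alpha)}{4(1-\alpha)^2}\ge\frac{p(1-p)+(\alpha-p)^2}{4(1-\alpha)^2}.$$
Multiplying by $e^2$ and taking expectations and suprema yields $s_1\le4(1-\alpha)^2s_\rho$.

For sharpness, let $e=1$ with probability $\pi$, and $e=\pi^{2/3}$ otherwise. For small $\pi$, some profile of risk $\alpha$ has $p(1)=1$. Thus $s_1\ge(1-\alpha)^2\pi$, whereas $s_\rho\le(1/4+\rho)(\pi+\pi^{4/3})$. Let $\pi$ and $\rho$ tend to zero. □
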